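# ON THE MAXIMIZATION OF PSEUDOCONVEX FUNCTIONS OVER ALMOST EVERY TRANSLATE OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a quasiconvex function on $\mathbb R^n$, for instance a lower semicontinuous pseudoconvex one, and let $C$ be a compact convex set. Without any regularity assumption, we prove that for almost every $x$ the function $f$ attains its maximum on $x+C$ and has finitely many critical values there. If $C$ has interior points and $x$ is uniformly distributed in a convex body, the ascent methods attached to the level set test of global optimality make on average $O(\log(1/\varepsilon))$ steps of relative gap at least $\varepsilon$. The constant depends on a ratio of volumes and, exponentially, on $n$, but not on $f$. For continuous semistrictly quasiconvex functions we also give a sharp bound on the mean number of strict local maxima.

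**Résumé.** Une fonction quasiconvexe sur $\mathbb R^n$ atteint son maximum et n'a qu'un nombre fini de valeurs critiques sur presque tout translaté d'un convexe compact. Pour un corps convexe en dimension fixée, nous obtenons une borne moyenne logarithmique pour les méthodes de montée. Pour les fonctions continues semi-strictement quasiconvexes, nous majorons de façon optimale le nombre moyen de maxima locaux stricts.

## 1. Introduction

Strekalovsky [16] and Hiriart-Urruty and Ledyaev [7] recognize a global maximum of a convex function by testing stationarity along a whole level set. Hassouni and Jaddar [6] extended this test to nonsmooth pseudoconvex functions. When the test fails it produces a better point, so it defines a method of global maximization. It does not say how many stationary levels the method may meet, or how fast it progresses. Answers to questions of this kind usually require smooth, semialgebraic or subanalytic data [2, 12, 15].

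We show that, for almost every position of the feasible set in $\mathbb R^n$, convexity of the sublevel sets is enough. Section 2 contains the notation and two lemmas on caps. In section 3 we extend the cap covering technique of Ewald, Larman and Rogers [3] from one convex set to a nested family, and deduce that there are finitely many critical values. In section 4 we prove a logarithmic bound on the mean number of ascent steps and a sharp bound on the mean number of strict local maxima. Section 5 treats fractional and quadratic programs and tests the bounds on examples.

## 2. Notation and preliminary results

Except in Theorem 4.2, we work in the Euclidean space $\mathbb R^n$. The Lebesgue measure of $A$ is $|A|$. A *convex body* is a compact convex set with nonempty interior. The normal cone to a convex set $A$ at $y\in A$ is
$$N(A,y)=\{u:\ \langle u,z-y\rangle\le0\quad\forall z\in A\}.$$
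A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if all the sets $S_f(t)=\{y: f(y)\le t\}$ are convex. It is *strictly quasiconvex* if, in addition, it is constant on no nondegenerate segment of $\operatorname{dom}f$. It is *pseudoconvex* for a subdifferential $\partial$ if $f(z)\ge f(y)$ whenever $\langle u,z-y\rangle\ge0$ for some $u\in\partial f(y)$.

We refer to the setting of [6] as follows.

**(H)** $f$ is l.s.c. and pseudoconvex for an abstract subdifferential $\partial$ such that $\mathbb R^n$ is $\partial$-reliable and $\partial f\subset\partial^\dagger f$.

For example, (H) holds for a locally Lipschitz function that is pseudoconvex for the Clarke subdifferential. We use (H) only through the next result.

**Theorem 2.1.** [6, Theorems 3.1 and 4.1, Proposition 3.2] *Assume* (H).

**i)** *The function $f$ is quasiconvex, $\partial f(y)\subset N(S_f(f(y)),y)$ for $y\in\operatorname{dom}f$, and $0\in\partial f(y)$ only if $y$ is a global minimum of $f$.*

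**ii)** *Let $f$ be radially continuous, let $\partial f$ be nonempty on a convex set $A$, and let $\bar y\in A$ satisfy $f(\bar y)>\inf_Af$. Then $\bar y$ maximizes $f$ on $A$ if and only if $\partial f(y)\subset N(A,y)$ for every $y\in A$ with $f(y)=f(\bar y)$.*

Given a nonempty compact convex set $C$, we study the problems
$$(\mathcal P_x)\quad\begin{cases}\text{maximize}& f(y),\\ \text{subject to}& y\in x+C.\end{cases}$$

**Definition 2.1.** *Let $f$ be quasiconvex. A point $y\in(x+C)\cap\operatorname{dom}f$ is critical for $(\mathcal P_x)$ if there is a unit vector*
$$u\in N(S_f(f(y)),y)\cap N(x+C,y).\tag{1}$$
*The number $f(y)$ is then a critical value.*

Under (H), call $y$ *stationary* if $\partial f(y)\cap N(x+C,y)\ne\emptyset$. By Theorem 2.1, a stationary point is either critical or a global minimum of $f$.

The parameter $x$ will range over a convex body $\Omega$. For a function $\varphi\ge0$ we write
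$$\mathbb E_\Omega\,\varphi=\frac1{|\Omega|}\int_\Omega\varphi(x)\,dx .$$
Integrals of counting functions are understood as upper integrals. Each proof provides a measurable majorant.

For a nonempty compact convex set $A$, a unit vector $u$ and $s>0$, define the *depth* and the *cap*
$$d_A(u,z)=\max_{a\in A}\langle u,a-z\rangle,\qquad A(u,s)=\{z\in A:\ d_A(u,z)<s\}.$$
The depth is affine in $z$ and nonnegative on $A$, and
$$d_{K+C}(u,p+c)=d_K(u,p)+d_C(u,c).$$
A homothety centered at a point of $A$ of depth zero shows that
$$|A(u,\lambda s)|\le\lambda^n|A(u,s)|\qquad\text{for }\lambda\ge1.\tag{2}$$

The idea of the first lemma comes from [3].

**Lemma 2.1.** *For nonempty compact convex sets $K$ and $C$,*
$$|K(u,s)-C(u,s)|\le4^n\,|(K+C)(u,s)|.$$

*Proof.* Put $D=(K+C)(u,s)$, and take $p_0\in K$ and $c_0\in C$ of depth zero. If $p\in K(u,s)$ and $c\in C(u,s)$, then $p+c_0$ and $p_0+c$ belong to $D$. Hence $p-c\in p_0-c_0+(D-D)$. The Rogers–Shephard inequality [14] gives $|D-D|\le\binom{2n}{n}|D|\le4^n|D|$. □

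**Lemma 2.2.** *Let $A_1\supset\dots\supset A_m$ be compact convex sets. Let $z_i\in A_i$, unit vectors $u_i$ and numbers $s_i>0$ satisfy*
$$\langle u_i,z_i-z_j\rangle\ge s_i\qquad\text{for }i<j.$$
*Then the sets $\frac12\big(z_i+A_i(u_i,s_i)\big)$ are pairwise disjoint.*

*Proof.* Let $i<j$, $a\in A_i(u_i,s_i)$ and $b\in A_j$. Since $b\in A_i$, we have $\langle u_i,a-b\rangle>-s_i$. Therefore $\langle u_i,z_i+a\rangle>\langle u_i,z_j+b\rangle$. □

## 3. Critical values of quasiconvex functions

A *chain* is a family of sets totally ordered by inclusion. The next proposition covers the contacts of $C$ with all the members of a chain at once. The total volume of the caps stays bounded, however thin they are.

**Proposition 3.1.** *Let $Q$ and $C$ be nonempty compact convex sets, and let $\mathcal K$ be a chain of nonempty compact convex subsets of $Q$. Let $w$ be a positive continuous function on the unit sphere, and let $\theta\in[0,1]$. There are finitely many unit vectors $u_i$ and sets $K_i$ in the Hausdorff closure of $\mathcal K$ such that, with $w_i=w(u_i)$ and $D_i=(K_i+C)(u_i,w_i)$, the following assertions hold.*

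**i)** *Suppose that $K\in\mathcal K$, a unit vector $u$, $p\in K$ and $c\in C$ satisfy*
$$d_K(u,p)=0,\qquad d_C(u,c)\le\theta\,w(u).\tag{3}$$
*Then for some $i$,*
$$K\subset K_i\qquad\text{and}\qquad d_{K_i}(u_i,p)+d_C(u_i,c)<(1+\theta)\,w_i.$$

**ii)** $\displaystyle\sum_i|D_i|\le2^n\Big|\bigcup_iD_i\Big|\le2^n|Q+C|.$

*Proof.* The closure $\overline{\mathcal K}$ is compact by Blaschke's selection theorem. It is a chain, because inclusions pass to Hausdorff limits. The set $T_1$ of all quadruples $(K,u,p,c)$ with $K\in\overline{\mathcal K}$, $\|u\|=1$, $p\in K$ and $c\in C$ that satisfy (3) is compact.

Suppose that a nonempty compact set $T_i\subset T_1$ has been defined. Choose $(K_i,u_i,p_i,c_i)\in T_i$ for which $K_i$ has the largest mean width. Mean width is continuous and strictly increasing under inclusion. So this choice is possible, and $K\subset K_i$ for every $(K,u,p,c)\in T_i$. Put $z_i=p_i+c_i$ and
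$$T_{i+1}=\big\{(K,u,p,c)\in T_i:\ \langle u_i,z_i-p-c\rangle\ge w_i\big\}.$$
This set is again compact. For $i<j$ we have
$$K_j\subset K_i,\qquad\langle u_i,z_i-z_j\rangle\ge w_i\ge\min w>0.\tag{4}$$
Since the points $z_i$ lie in the bounded set $Q+C$, the construction reaches an empty set $T_{m+1}$.

Every quadruple of $T_1$ belongs to some $T_i\setminus T_{i+1}$. For this index, $K\subset K_i$ and
$$d_{K_i+C}(u_i,p+c)=d_{K_i+C}(u_i,z_i)+\langle u_i,z_i-p-c\rangle<\theta w_i+w_i .$$
This proves **i)**.

By (4) and Lemma 2.2, the sets $\frac12(z_i+D_i)$ are pairwise disjoint. Each has measure $2^{-n}|D_i|$, and is contained in $D_i$ because $z_i$ has depth at most $w_i$. This proves **ii)**. □

For a chain with one member we recover a fact that is essentially contained in [3].

**Lemma 3.1.** *Let $K$ be convex and let $C$ be compact and convex. The set $H(K)$ of those $x$ for which $K$ and $x+C$ have a common unit normal at a common point has measure zero.*

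*Proof.* After closing $K$ and intersecting it with balls of integer radius, we may assume that $K$ is nonempty and compact. Apply Proposition 3.1 with $\mathcal K=\{K\}$, $\theta=0$ and $w\equiv s$. If $x\in H(K)$ and $y$ is a corresponding common point, then **i)** applies to $p=y$ and $c=y-x$. Thus
$$H(K)\subset\bigcup_i\big(K(u_i,s)-C(u_i,s)\big).$$
By Lemma 2.1, this union has measure at most $8^n|\bigcup_iD_i|$. All the $D_i$ lie within distance $s$ of the boundary of $K+C$, which is a compact null set. It remains to let $s\to0$. □

We can now prove the finiteness theorem. No semicontinuity is required.

**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex, and let $C$ be nonempty, compact and convex. For almost every $x\in\mathbb R^n$:*

**i)** *the supremum of $f$ on $x+C$ is attained;*

**ii)** *the set of critical points of $(\mathcal P_x)$ is a finite union of convex sets, on each of which $f$ is constant.*

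*If $\kappa(x)$ is the least number of sets needed in* **ii)***, then for every convex body $\Omega$,*
$$\mathbb E_\Omega\,\kappa\le8^n\,\frac{|\Omega+2C|}{|\Omega|}.\tag{5}$$
*In particular, for almost every $x$ there are finitely many critical values, and finitely many critical points if $f$ is strictly quasiconvex.*

*Proof.* By Lemma 3.1, the set $H=\bigcup_{s\in\mathbb Q}H(S_f(s))$ is null.

*Attainment.* Suppose that $t=\sup_{x+C}f$ is not attained. Take $y_k\in x+C$ with $f(y_k)\to t$. The convex set $\{f<f(y_k)\}$ does not contain $y_k$. So there is a unit vector $u_k$ such that $\langle u_k,z-y_k\rangle\le0$ on that set. Passing to a subsequence, let $y_k\to y\in x+C$ and $u_k\to u$. Then
$$\langle u,z-y\rangle\le0\qquad\text{whenever }f(z)<t.$$
Choose a rational $s$ with $f(y)<s<t$. The vector $u$ is normal at $y$ to both $S_f(s)$ and $x+C$, so $x\in H$. This proves **i)**.

*Finitely many normals suffice.* Fix $\Omega$ and put $Q=\Omega+C$. Let $\mathcal K$ be the chain of the nonempty sets $\operatorname{cl}(S_f(t)\cap Q)$, $t\in\mathbb R$. For each integer $m\ge1$, apply Proposition 3.1 with $\theta=0$ and $w\equiv1/m$. With the resulting pairs $(K_i^m,u_i^m)$, define
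$$Z_i^m=K_i^m(u_i^m,1/m)-C(u_i^m,1/m),\qquad\varphi_m=\sum_i\mathbf 1_{Z_i^m}.$$
Lemma 2.1 and Proposition 3.1 give $\int\varphi_m\le8^n|\Omega+2C|$. By Fatou's lemma, $\varphi=\liminf\varphi_m$ satisfies the same bound.

Fix $x\in\operatorname{int}\Omega\setminus H$ with $\ell=\varphi(x)<\infty$. Along a subsequence, exactly $\ell$ of the sets $Z_i^m$ contain $x$. Number them $1,\dots,\ell$. Along a further subsequence, $u_i^m\to v_i$ for each $i\le\ell$.

Let $y$ be a critical point and put $K=\operatorname{cl}(S_f(f(y))\cap Q)$. Condition (3) holds for $p=y$, $c=y-x$ and a vector $u$ as in (1). For each $m$ there is therefore an index $i$ such that
$$K\subset K_i^m,\qquad d_{K_i^m}(u_i^m,y)+d_C(u_i^m,y-x)<1/m.$$
Both depths are nonnegative. Hence $x=y-(y-x)\in Z_i^m$, and so $i\le\ell$. Some index $i$ occurs for infinitely many $m$. In the limit we obtain
$$d_K(v_i,y)=0,\qquad d_C(v_i,y-x)=0.$$
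Since $y\in\operatorname{int}Q$, a normal to $K$ at $y$ is also normal to the convex set $S_f(f(y))$. Thus every critical point satisfies (1) with one of the vectors $v_1,\dots,v_\ell$.

*The critical points with a given normal.* Let $F$ be the set of critical points that satisfy (1) with a fixed unit vector $v$, and suppose $F\ne\emptyset$. It lies in the face $G$ of $x+C$ on which $\langle v,\cdot\rangle$ is maximal.

Suppose that $y,y'\in F$ and $f(y)<s<f(y')$ with $s$ rational. We have $S_f(s)\subset S_f(f(y'))$ and $\langle v,y\rangle=\langle v,y'\rangle$. So $v\in N(S_f(s),y)$, which contradicts $x\notin H$. Hence $f$ has a constant value $t$ on $F$.

Conversely, let $z\in G\cap S_f(t)$. Then $v$ is normal at $z$ to $S_f(t)$, and hence to its subset $S_f(f(z))$. So $z\in F$. It follows that $F=G\cap S_f(t)$, which is convex.

We have shown that $\kappa\le\varphi$ almost everywhere in $\Omega$. This gives (5). Since $\Omega$ is arbitrary, it also gives **ii)**. □

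Under (H), it follows that for almost every $x$ a sequence of stationary points with strictly increasing values has at most $\kappa(x)+1$ terms. A method that restarts from a better stationary point whenever the test of Theorem 2.1 fails can thus restart only finitely often.

When $f$ is the Euclidean norm, critical points correspond to normals of $C$ through a given point. Their mean number was bounded, with better constants, by Hann [5] and Hug [8]; the latter also considers Minkowski spaces. For convex $f$, qualitative finiteness is closely related by duality to the results on subdifferentials of d.c. functions in [4, 13], which also build on [3]. A quasiconvex function, however, need not be an increasing transform of a convex one [10].

Smoothness cannot replace quasiconvexity in Theorem 3.1. Let $f(y)=y_2+\psi(y_1)$, where $\psi$ is smooth and has infinitely many critical values on $[-\frac12,\frac12]$, and let $C=[-1,1]^2$. Then $(\mathcal P_x)$ has infinitely many stationary values whenever $|x_1|<\frac12$. Nor can Baire category replace measure. For most convex bodies, most points lie on infinitely many normals [18].

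The theorem extends to feasible sets with convex holes. Let $K_1,\dots,K_m$ be closed convex sets with nonempty interior, and consider
$$(\mathcal R)\quad\begin{cases}\text{maximize}& f(x_0+y),\\ \text{subject to}& y\in C,\quad x_i+y\notin\operatorname{int}K_i\quad(1\le i\le m).\end{cases}$$
For a feasible $y$ with $x_0+y\in\operatorname{dom}f$, put $I=\{i: x_i+y\in K_i\}$. Call $y$ a *Fritz John point* if there are vectors
$$u_0\in N\big(S_f(f(x_0+y)),x_0+y\big),\qquad u_i\in N(K_i,x_i+y)\quad(i\in I),$$
not all zero, whose sum belongs to $N(C,y)$.

**Proposition 3.2.** *Let $f$ and $C$ be as in Theorem 3.1. For almost every $(x_0,\dots,x_m)$, the objective of $(\mathcal R)$ takes finitely many values at Fritz John points.*

*Proof.* Fix $I$. Define $\tilde f(z_0,(z_i)_{i\in I})$ to be $f(z_0)$ if $z_i\in K_i$ for all $i\in I$, and $+\infty$ otherwise. This function is quasiconvex. Let $\tilde C=\{(y,\dots,y):y\in C\}$. A Fritz John point with index set $I$ gives a critical point of $\tilde f$ on $(x_0,(x_i)_{i\in I})+\tilde C$ with the same value. Apply Theorem 3.1 to each of the finitely many sets $I$, and use Fubini's theorem. □

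## 4. Ascent methods and local maxima

Let $C$ be a convex body. For $y\in x+C$ and a unit vector $u$, define the *gap* and the *relative gap* by
$$\delta(y,u)=\max_{z\in x+C}\langle u,z-y\rangle,\qquad\gamma(y,u)=\frac{\delta(y,u)}{b(u)}\in[0,1],$$
where $b(u)$ is the width of $C$ in the direction $u$. The gap vanishes exactly when $u\in N(x+C,y)$.

**Definition 4.1.** *An ascent sequence for $(\mathcal P_x)$ is a finite or infinite sequence $(y_k,u_k,\bar y_k)$ such that:*

**i)** *$y_k\in(x+C)\cap\operatorname{dom}f$, and $u_k$ is a unit vector in $N(S_f(f(y_k)),y_k)$;*

**ii)** *$\bar y_k$ maximizes $\langle u_k,\cdot\rangle$ on $x+C$;*

**iii)** *$f(y_{k+1})\ge\max\{f(y_k),f(\bar y_k)\}$.*

*We denote by $I_\varepsilon(x)$ the supremum, over all ascent sequences, of the number of indices $k$ with $\gamma(y_k,u_k)\ge\varepsilon$.*

A positive gap implies $f(\bar y_k)>f(y_k)$. Taking $y_{k+1}=\bar y_k$ as long as the gap is positive gives the method of successive linearization. Taking $y_{k+1}$ anywhere on the feasible level set of $\bar y_k$ gives the global method suggested by Theorem 2.1. The number $I_\varepsilon(x)$ covers all starting points and all such choices.

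**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be quasiconvex, and let $C$ and $\Omega$ be convex bodies. For $0<\varepsilon\le1$,*
$$\mathbb E_\Omega\,I_\varepsilon\le2^{9n+2}\,\frac{|\Omega+2C|}{|\Omega|}\,\Big(1+n\log_2\frac1\varepsilon\Big).\tag{6}$$
*Moreover, for almost every $x$ and every $\beta>1$, we have $I_\varepsilon(x)=O(\log^\beta(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Write $\delta_k=\delta(y_k,u_k)$. Say that a step with $\delta_k>0$ is *of class* $j\ge0$ if
$$2^{-j-1}|C|<|C(u_k,\delta_k)|\le2^{-j}|C|.$$
If $\gamma(y_k,u_k)\ge\varepsilon$, then $|C(u_k,\delta_k)|\ge\varepsilon^n|C|$ by (2). The class is then at most $n\log_2(1/\varepsilon)$. We bound the number of steps in each class.

Fix $j$ and put $\eta=2^{-j}|C|$. Define $w(u)\in(0,b(u)]$ by $|C(u,w(u))|=\eta$. The measure $|C(u,s)|$ is continuous in $(u,s)$ and strictly increasing for $0<s\le b(u)$. So $w$ is well defined and continuous. Take $Q=\Omega+C$ and the chain $\mathcal K$ from the proof of Theorem 3.1. Apply Proposition 3.1 with this $w$ and $\theta=1$, and put
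$$Z_i=K_i(u_i^*,4w_i)-C(u_i^*,4w_i),$$
where $u_i^*$ are the unit vectors given by the proposition. By Lemma 2.1 and (2),
$$\sum_i|Z_i|\le16^n\sum_i|D_i|\le32^n|\Omega+2C|.\tag{7}$$

Let $x\in\Omega$ and consider any ascent sequence. Put $c_k=y_k-x$ and $\bar c_k=\bar y_k-x$. To each step of class $j$ attach the set
$$G_k=\tfrac12\big(\bar c_k+C(u_k,\delta_k)\big)\subset C,\qquad|G_k|>2^{-n-1}\eta .$$
For $l<k$ we have $f(\bar y_l)\le f(y_k)$. Hence $\langle u_k,\bar y_l-y_k\rangle\le0$, that is,
$$\langle u_k,\bar c_k-\bar c_l\rangle\ge\delta_k.$$
Lemma 2.2, applied in reverse order with all the sets equal to $C$, shows that the $G_k$ are pairwise disjoint.

Let $g_k$ be the centroid of $G_k$, and let $m_k=\frac12(c_k+g_k)$. Then $d_C(u_k,m_k)\le\delta_k\le w(u_k)$. So (3) holds for $K=\operatorname{cl}(S_f(f(y_k))\cap Q)$, $u=u_k$, $p=y_k$ and $c=m_k$. We obtain an index $i=i(k)$ such that
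$$y_k\in K_i,\qquad d_{K_i}(u_i^*,y_k)+\tfrac12d_C(u_i^*,c_k)+\tfrac12d_C(u_i^*,g_k)<2w_i.$$
The three depths are nonnegative, so each is less than $4w_i$. This has two consequences.

First, $x=y_k-c_k\in Z_i$.

Second, the mean of the nonnegative affine function $d_C(u_i^*,\cdot)$ over $G_k$ is less than $4w_i$. Markov's inequality gives
$$|G_k\cap C(u_i^*,8w_i)|\ge\tfrac12|G_k|>2^{-n-2}\eta .$$
On the other hand, $|C(u_i^*,8w_i)|\le8^n\eta$ by (2). Since the $G_k$ are disjoint, each index $i$ is assigned to at most $4\cdot16^n$ steps.

The number of steps of class $j$ is therefore at most
$$J_j(x)=4\cdot16^n\sum_i\mathbf 1_{Z_i}(x).$$
This function does not depend on the ascent sequence. By (7), $\int J_j\le2^{9n+2}|\Omega+2C|$. Summing over $0\le j\le n\log_2(1/\varepsilon)$ proves (6).

For $\beta>1$, the function $\sum_j(j+1)^{-\beta}J_j$ is integrable, hence finite almost everywhere. Where it is finite, $\sum_{j\le m}J_j(x)=O(m^\beta)$. The last assertion follows by taking $\beta$ rational and exhausting $\mathbb R^n$ by convex bodies. □

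For convex $f$, the standard worst-case bound for successive linearization is $O(1/\varepsilon)$ steps [9]. Rates depending on a Łojasiewicz exponent are known for subanalytic data [12]. Theorem 4.1 needs no such inequality, and its bound does not depend on $f$. It is, however, a bound on average, and its constant is exponential in $n$.

We now apply it to global maximization. Assume (H), and suppose that on $\Omega+C$ the function $f$ is $L$-Lipschitz and $\partial f$ is nonempty. For a value $t>\inf f$ taken on $x+C$, put
$$\Delta(t)=\sup\big\{\delta(y,u/\|u\|):\ y\in x+C,\ f(y)=t,\ u\in\partial f(y)\big\}.$$
Fix $\alpha\in(0,1)$. At the level $t_k$, the *level set method* finds a feasible point $y_k$ with $f(y_k)=t_k$ and a normalized subgradient $u_k$ at $y_k$ such that $\delta(y_k,u_k)\ge\alpha\Delta(t_k)$. It stops if this gap is zero. Otherwise it sets $t_{k+1}=f(\bar y_k)$.

**Proposition 4.1.** *Under these assumptions, let $x\in\Omega$ and let $D$ be the diameter of $C$. Suppose that $S_f(t_0)$ contains a ball of radius $r$ whose center $a\in x+C$ satisfies $f(a)<t_0$. Then the level set method reaches a value within $\varepsilon$ of the global maximum after at most $I_{\varepsilon'}(x)$ steps, where*
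$$\varepsilon'=\frac{\alpha r\varepsilon}{LD^2}.$$
*If the same $r$ works for all $x\in\Omega$, the mean number of steps is $O(\log(1/\varepsilon))$.*

*Proof.* Let $y^*$ be a global maximum, and suppose that $f(y^*)-t_k>\varepsilon$. Choose $y\in(a,y^*)$ with $f(y)=t_k$, and let $u$ be a normalized subgradient at $y$. The ball lies in $S_f(t_k)$, so $\langle u,y-a\rangle\ge r$. Hence
$$\Delta(t_k)\ge\langle u,y^*-y\rangle=\frac{\|y^*-y\|}{\|y-a\|}\,\langle u,y-a\rangle\ge\frac{r\varepsilon}{LD}.$$
Thus the method does not stop, and $\gamma(y_k,u_k)\ge\varepsilon'$. Its steps form an ascent sequence, so there are at most $I_{\varepsilon'}(x)$ such indices $k$. The last assertion follows from (6). □

This proposition counts the tests on level sets. It does not bound the cost of one test.

For strict local maxima the exponential constant can be removed, and the argument works in any Banach space. A continuous function $f$ on an open convex set $O$ is *semistrictly quasiconvex* if, for $a,b\in O$ and $p\in(a,b)$,
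$$f(a)<f(p)\ \Longrightarrow\ f(p)<f(b).\tag{8}$$
Condition (8) holds under (H) when $\partial f$ is nonempty on $O$. Indeed, let $u\in\partial f(p)$ and $f(a)<f(p)$. Pseudoconvexity gives $\langle u,a-p\rangle<0$. Hence $\langle u,b-p\rangle>0$, and Theorem 2.1 gives $f(b)>f(p)$.

**Theorem 4.2.** *Let $X$ be a Banach space, let $f$ be continuous and semistrictly quasiconvex on an open convex set $O\subset X$, and let $C\subset X$ be nonempty, compact and convex. Let $\mu$ and $\nu$ be Borel measures such that*
$$\mu(A-c)\le\nu(A)\qquad\text{for every }c\in C\text{ and every Borel set }A.$$
*For an open set $U\subset O$, let $M(x,U)$ be the number of strict local maxima of $f$ on $(x+C)\cap O$ that lie in $U$. Then*
$$\int M(x,U)\,d\mu(x)\le\nu(U).$$

*Proof.* Choose increasing polytopes $P_k\subset C$ whose union is dense in $C$. On the finite-dimensional span of $P_k$, fix the lexicographic order $\succ$ associated with a basis. For a vertex $c$ of $P_k$, let $E_{k,c}$ be the set of those $p\in U$ such that, for every other vertex $c'$ and all large integers $m$,
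$$f\Big(p+\frac{c'-c}{m}\Big)\le f(p),\qquad\text{with strict inequality if }c'\succ c.$$
These are Borel sets.

For fixed $k$ they are pairwise disjoint. Indeed, suppose that $p\in E_{k,c}\cap E_{k,c'}$ with $e=c'-c\succ0$. For large $m$ we get $f(p+e/m)<f(p)$ and $f(p-e/m)\le f(p)$, contrary to (8). Consequently the function $M_k(x)=\sum_c\mathbf 1_{E_{k,c}}(x+c)$ satisfies
$$\int M_k\,d\mu=\sum_c\mu(E_{k,c}-c)\le\sum_c\nu(E_{k,c})\le\nu(U).$$
By Fatou's lemma, it suffices to show that $M(x,U)\le\liminf_kM_k(x)$.

Let $x+c_0\in U$ be a strict local maximum. Take a closed ball $V$ centered at $c_0$, so small that $x+V\subset U$ and $c_0$ is the only maximum of $f(x+\cdot)$ on $C\cap V$. By continuity and compactness, for large $k$ the maxima of $f(x+\cdot)$ on $P_k\cap V$ form a nonempty compact subset of $\operatorname{int}V$. Let $c$ be its lexicographically largest element. Then
$$f(x+z)\le f(x+c)\quad\text{for }z\in P_k\cap V,\qquad\text{with strict inequality if }z\succ c.\tag{9}$$
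If $c$ were not a vertex, there would be $e\succ0$ with $c\pm e\in P_k\cap V$, and (9) would contradict (8). So $c$ is a vertex, and (9) gives $x+c\in E_{k,c}$.

Given finitely many strict local maxima, we can choose the balls $V$ disjoint. They then yield distinct vertices for all large $k$, which proves the required inequality. □

Let $X=\mathbb R^n$ and write $M(x)=M(x,O)$. If $x$ is uniformly distributed in $\Omega$, we may take $\nu(A)=|A\cap(\Omega+C)|/|\Omega|$. This gives
$$\mathbb E_\Omega\,M\le\frac{|\Omega+C|}{|\Omega|}.\tag{10}$$

Next let $\xi$ be a standard Gaussian vector, and let $\omega(C)=\mathbb E\max_{c\in C}\langle\xi,c\rangle$ be the Gaussian width of $C$. Vitale's inequality [17] states that
$$\mathbb E\exp\max_{c\in C}\big(\langle\xi,c\rangle-\tfrac12\|c\|^2\big)\le e^{\omega(C)}.$$
Let $\mu$ be the law of $\sigma\xi$, and let $\nu$ have the density $p\mapsto\max_{c\in C}\exp\big(\sigma^{-2}(\langle p,c\rangle-\frac12\|c\|^2)\big)$ with respect to $\mu$. Applying the inequality to $C/\sigma$, and translating $f$, we obtain for every $x_0$
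$$\mathbb E\,M(x_0+\sigma\xi)\le e^{\omega(C)/\sigma}.\tag{11}$$

If $f$ is also strictly quasiconvex, then (10) and (11) count all local maxima. To see this, extend $f$ by $+\infty$ outside $O$. A local maximum $y\in O$ is a boundary point of $S_f(f(y))$, and this set contains $x+C$ near $y$. So $y$ is critical. A nonstrict local maximum is a limit of other local maxima, and Theorem 3.1 excludes this for almost every $x$.

## 5. Applications to fractional and quadratic programs

Let $g$ be convex and nonnegative, and let $h$ be concave and positive, on an open convex set $O\subset\mathbb R^n$. Put $q=g/h$ on $O$ and $q=+\infty$ elsewhere. With the subdifferential of convex analysis, define
$$W(y)=\partial g(y)+q(y)\,\partial(-h)(y).$$
The first-order condition for maximizing $q$ on $x+C$ is
$$W(y)\cap N(x+C,y)\ne\emptyset.\tag{12}$$

**Proposition 5.1.** *Let $C$ and $\Omega$ be convex bodies with $\Omega+C\subset O$.*

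**i)** *For almost every $x\in\Omega$, the ratio $q$ takes finitely many values at the solutions of* (12).

**ii)** *The number of strict local maxima of $q$ on $x+C$ satisfies* (10).

**iii)** *Consider the iteration that chooses $v_k\in W(y_k)$, stops if $v_k\in N(x+C,y_k)$, and otherwise takes for $y_{k+1}$ a maximum of $\langle v_k,\cdot\rangle$ on $x+C$. Its number of steps of relative gap at least $\varepsilon$ satisfies* (6).

*Proof.* For $y\in O$, the function $g-q(y)h$ is convex and has the same sign as $q-q(y)$. This gives quasiconvexity and (8). The elements of $W(y)$ are subgradients of this function at $y$. So they are normal to $S_q(q(y))$, and they can vanish only at a global minimum of $q$. The assertions now follow from Theorems 3.1, 4.2 and 4.1. □

For a quadratic objective, a translation amounts to a change of the linear term. Let $A$ be symmetric and positive definite, and consider
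$$(\mathcal Q_a)\quad\begin{cases}\text{maximize}&\frac12\langle Ac,c\rangle+\langle a,c\rangle,\\ \text{subject to}& c\in C.\end{cases}$$

**Proposition 5.2.** *Let $C$ be nonempty, compact and convex, and let $a=a_0+\sigma\xi$, where $\sigma>0$ and $\xi$ is a standard Gaussian vector. Almost surely $(\mathcal Q_a)$ has finitely many stationary points. Its mean number of local maxima is at most $e^{\omega(AC)/\sigma}$.*

*Proof.* Put $f(y)=\frac12\langle A^{-1}y,y\rangle$. The objective equals $f(a+Ac)-f(a)$. Apply Theorem 3.1 and (11) to the strictly convex function $f$ and the set $AC$. □

We end with three illustrations, all with $f(y)=\|y\|^2$.

*The volume ratios.* Let $C=[-1,1]^n$ and $\Omega=[-s,s]^n$ with $s\ge1$. The problem separates by coordinates. If $|x_i|<1$, the $i$-th coordinate has three stationary positions, two of which are local maxima. If $|x_i|>1$, it has one, which is a maximum. The point $y=0$ is not critical when it is interior. Hence
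$$\mathbb E_\Omega\,M=\Big(1+\frac1s\Big)^n=\frac{|\Omega+C|}{|\Omega|},\qquad\mathbb E_\Omega\,\kappa=\Big(1+\frac2s\Big)^n-\frac1{s^n}=\frac{|\Omega+2C|-|C|}{|\Omega|}.$$
So (10) is sharp, and the factor $8^n$ in (5) cannot be replaced by a number less than $1$. We do not know whether it can be replaced by $1$.

*The logarithm is necessary.* Let $C$ be the unit disk of $\mathbb R^2$ and let $\frac12\le\|x\|<1$. Successive linearization reads $y_{k+1}=x+u_k$ with $u_k=y_k/\|y_k\|$. Let $\phi_k$ be the angle between $u_k$ and $x$, and start with $\phi_0=\pi/2$. Then
$$\tfrac12\phi_k\le\phi_{k+1}<\phi_k,\qquad\sin(\phi_k-\phi_{k+1})=\|x\|\sin\phi_{k+1}\ge2^{-k-2}.$$
It follows that
$$\gamma(y_{k+1},u_{k+1})=\tfrac12\big(1-\cos(\phi_k-\phi_{k+1})\big)\ge4^{-k-3}.$$
Thus $I_\varepsilon(x)\ge\log_4(1/\varepsilon)-3$ on a set of positive measure, and the order of (6) in $\varepsilon$ is optimal.

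*Some translates are slow.* Let $x=0$ and $C=\{(s,t):0\le t\le1-s^2/2\}$. For $0<s\le\frac12$, successive linearization sends the point of the parabola with abscissa $s$ to the one with abscissa $s'=s/(1-s^2/2)$. The gap is
$$\frac{(s'-s)^2}{2\sqrt{1+s'^2}},$$
so the relative gap is at least $s^6/32$. Since $s'>s$ and $1/s'^2\ge1/s^2-1$, a run started at $s_0=(32\varepsilon)^{1/6}\le\frac12$ makes at least $s_0^{-2}-4$ steps of relative gap at least $\varepsilon$. Hence $I_\varepsilon(0)\ge(32\varepsilon)^{-1/3}-4$, and no logarithmic bound holds for every $x$.
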